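# Lower Bounds for Solving the Subproblem of the Cutting Angle Method by (max,+) Circuits, Sharp in Dimensions Five and Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subproblem of the Cutting Angle Method is studied for a fixed number $n$ of variables and a growing number $m$ of rows. For every $n\ge5$ we construct matrices for which any circuit of additions and maxima needs $m^{\rho_n-o(1)}$ operations, even if it is designed for the given order of the entries. Here $\rho_n=(n+1)/4$ for odd $n$ and $\rho_n=(n+2)/4-(n-2)/(n^2-2n-4)$ for even $n$. For combinatorial algorithms the same bound follows from the combinatorial clique conjecture. We also give an exact algorithm, which builds such a circuit, with running time $O(m^{1+\varepsilon})$, $O(m^{3/2+\varepsilon})$, $O(m^{9/5+\varepsilon})$ for $n=4,5,6$ and $O(m^{n/3+\varepsilon})$ for $n\ge7$. Hence the optimal exponents for circuits in dimensions four, five and six are $1$, $3/2$ and $9/5$.

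**Mathematics Subject Classification (2020):** 90C26; 90C39; 68Q17; 68Q25

**Key words:** Cutting Angle Method, Dominating Subset with Minimal Weight, Dynamic Programming, Empty Anchored Box, Lower Bound, Submodular Width

## 1. Introduction

Each iteration of the Cutting Angle Method [3] minimizes a max-min function, given by an $m\times n$ matrix, over the unit simplex. Nuriyev [16] transformed this Subproblem into the problem of a Dominating Subset with Minimal Weight, studied its NP-completeness and proposed a heuristic. In applications $n$ is small, while $m$ grows with the number of iterations. For fixed $n$ the Subproblem is polynomial, so the question is which power of $m$ an exact method needs.

One can list all local minima, as Batten and Beliakov do [4], but their number can be of order $m^{\lfloor n/2\rfloor}$ [13]. After inversion of the entries, the Subproblem asks for an empty anchored box of maximal perimeter. Chan's method [6] solves this problem with exponent $n/3+\lfloor n/2\rfloor/6$, which is $5/3$, $2$, $5/2$ for $n=4,5,6$.

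In the other direction, the reduction from the clique problem in [10] gives the conditional lower exponent $\lfloor n/2\rfloor/2$ for combinatorial algorithms. Gorbachev and Künnemann [11] obtained bounds for general algorithms from the hyperclique hypothesis, which has since been refuted [2, 7, 8]. They asked whether a lower exponent above $n/4$ can be proved in some dimension, or whether Chan's algorithm can be improved.

In this paper we obtain a lower exponent above $n/4$ in every dimension $n\ge5$. It is unconditional for $(\max,+)$ circuits, the usual model of pure dynamic programming, and conditional for combinatorial algorithms. We also improve Chan's exponent for every $n\ge4$. The two bounds meet for $n=5$ and $n=6$. No lower bound for unrestricted algorithms is claimed.

Several ideas come from earlier work. The representation of a number by two opposite coordinates is from [10], and the coding of vertices by digits of words is from [11, 14]. The counting of gates follows [9, 12]. The algorithm uses submodular width [15] through a theorem of [1], and the choice behind the exponent $n/3$ is modelled on [5, 17]. The additional idea in the lower bound is that the low digits of a pair of coordinates can act as partners for two unpaired coordinates.

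Section 2 formulates the problem. Sections 3–5 prove the lower bounds. Sections 6–8 give the algorithm.

## 2. Formulation of the Problem

Let $(l_i^k)$ be a nonnegative $m\times n$ matrix without zero rows, whose first $n$ rows form a diagonal matrix. Put $I(l^k)=\{i:l_i^k>0\}$.

**Subproblem.** Find
$$h^*=\min\Big\{h(x):\ x\ge0,\ \sum_i x_i=1\Big\},\qquad h(x)=\max_k\min_{i\in I(l^k)}l_i^kx_i. \tag{1}$$

Write $v_i^k=1/l_i^k$ for $i\in I(l^k)$. Since $h$ is positively homogeneous,
$$1/h^*=\max\Big\{\sum_i y_i:\ y\ge0,\ h(y)\le1\Big\}. \tag{2}$$
In (2), row $k$ is a *prohibition*: the inequalities $y_i>v_i^k$, $i\in I(l^k)$, must not all hold. Each coordinate of an optimal $y$ equals some $v_i^k$, since otherwise it could be increased. The dominating subset problem of [16] has the matrix $(v_i^i-v_i^{j+n})$ and the optimal value $\sum_i v_i^i-1/h^*$.

Two matrices have the same *order type* if they have the same zero entries and the same equalities and inequalities within each column. A *circuit* for an order type starts from the numbers $v_i^k$ and real constants, uses binary gates $\max$ and $+$, and returns $1/h^*$ for all matrices of that type. Thus any work that depends only on the order type is free.

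Let $\gamma_n$ be the infimum of all $\gamma$ such that every order type has a circuit with $O(m^\gamma)$ gates. For $n\ge2$ the optimum can depend on $\Omega(m)$ entries, so $\gamma_n\ge1$. Throughout, $n$ is fixed and arithmetic operations have unit cost.

## 3. Some Results Concerning Systems of Words

A *scheme* consists of words $U_1,\dots,U_q,Z_1,Z_2$ which together contain $r$ symbols. No word repeats a symbol, the $U_i$ are pairwise disjoint, and $Z_1,Z_2$ are disjoint. For each $i,j$, a prefix $Z_{ij}$ of $Z_j$ is given which contains all common symbols of $U_i$ and $Z_j$. We require $Z_{1j}=Z_j$.

A *block* is either a union of prefixes of the words $U_i$, or the union of a whole word $U_i$ with prefixes of $Z_{i1}$ and $Z_{i2}$. The scheme has *order* $\alpha$ if

- $|U_i\cup Z_{ij}|\le\alpha$ for all $i,j$;
- any two symbols lie in a block of size at most $\alpha$.

Its *dimension* is $2q+2$, or $2q+1$ if $Z_2$ is empty. Put
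$$\rho_n=\frac{n+1}4\quad(n\text{ odd}),\qquad \rho_n=\frac{n+2}4-\frac{n-2}{n^2-2n-4}\quad(n\text{ even}).$$
For $n=5,\dots,10$ these numbers are $3/2,\ 9/5,\ 2,\ 26/11,\ 5/2,\ 55/19$.

**LEMMA 1.** *For every $n\ge5$ there is a scheme of dimension $n$ with $r/\alpha=\rho_n$.*

*Proof.* For $n=2q+1$, let $U_1,\dots,U_q,Z_1$ be distinct single symbols and $Z_{i1}=Z_1$. Then $r=q+1$ and $\alpha=2$.

For $n=2q+2$, put $s=q(q+1)/2-1$. Take disjoint words with
$$|A_i|=s,\quad |b_i|=1,\quad |C_i|=i-1\quad(1\le i\le q),\qquad |D_1|=s-q+1,\quad |D_2|=q-1,$$
and define
$$U_i=A_ib_iC_i,\qquad Z_1=D_1b_qb_{q-1}\cdots b_2,\qquad Z_2=D_2C_2\cdots C_q.$$
For $i\ge2$ let $Z_{i1}=D_1b_q\cdots b_i$ and $Z_{i2}=Z_2$. Then $|Z_1|=|Z_2|=s$ and $r=(q+2)s+1$. Each of the blocks
$$A_ib_i\cup A_j\ \ (i\ne j),\qquad U_i\cup Z_{i1},\qquad U_i\cup Z_2,\qquad U_1\cup D_1\cup D_2$$
has $\alpha=2s+1$ symbols.

The first kind covers the pairs between $A_j$ and $A_ib_i$. The block $U_1\cup Z_1$ contains all $b_i$. The second and third kinds cover the pairs inside $U_i\cup D_1$ and inside $U_i\cup Z_2$. The last block covers the remaining pairs, those between $D_1$ and $D_2$. Finally,
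$$\frac r\alpha=\frac{q+2}2-\frac q{2(q^2+q-1)}=\rho_n.\qquad\square$$

**EXAMPLE 1.** For $n=6$ the words are $U_1=123$, $U_2=4567$, $Z_1=86$, $Z_2=97$. The blocks $12345$, $12368$, $12379$, $12389$, $45678$, $45679$ cover all pairs of the nine symbols.

## 4. Transformation of the Clique Problem to the Subproblem

Fix a scheme of dimension $n$ and order $\alpha$. Let $G$ be an $r$-partite graph with one class $\{0,\dots,N-1\}$ for each symbol. By a clique we mean a clique with one vertex in each class.

An assignment of vertices to symbols turns $U_i,Z_j$ into numbers $u_i,z_j$ in base $N$, with largest possible values $\bar u_i,\bar z_j$. Let $\pi_{ij}(z_j)$ be the number formed by the first $|Z_{ij}|$ digits of $z_j$. The function $\varphi_j=\sum_i\pi_{ij}$ is strictly increasing. With $K=4qN^\alpha$, define the *code* of the assignment by
$$y_{i1}=Ku_i-\pi_{i1}(z_1),\qquad y_{i2}=-Ku_i-\pi_{i2}(z_2),\qquad y_{0j}=\varphi_j(z_j). \tag{3}$$
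If $Z_2$ is empty, then $z_2=0$ and $y_{02}$ is omitted. The coordinates of a code have sum $0$.

We say that $y_{ij}$ *reads* the symbols of $U_i\cup Z_{ij}$, and that $y_{0j}$ reads those of $Z_j$. A coordinate of a code determines, and is determined by, the vertices at the symbols it reads.

**THEOREM 1.** *In time $O(N^\alpha)$ one can construct a number $L$ and a matrix with $O(N^\alpha)$ rows such that $1/h^*\le nL$. The feasible points of (2) with sum $nL$ are exactly the codes of the cliques of $G$, translated by $(L,\dots,L)$.*

*Proof.* We first work in $\mathbb R^n$, without translation. Prohibit

(a) each of the inequalities $y_{i1}>K\bar u_i$, $\ y_{i2}>0$, $\ y_{0j}>\varphi_j(\bar z_j)$;

(b) for each $i$ and $0\le u<\bar u_i$, the pair of inequalities $y_{i1}>Ku$, $\ y_{i2}>-K(u+1)$.

Codes obey these prohibitions. Let $y$ be any point that obeys them and has nonnegative sum. Define $u_i,z_j$ as the least nonnegative integers with $y_{i1}\le Ku_i$ and $y_{0j}\le\varphi_j(z_j)$. For a code these are the original numbers. By (a) and (b), the numbers $t_{i1}=Ku_i-y_{i1}$ and $t_{i2}=-Ku_i-y_{i2}$ are nonnegative, and
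$$0\le\sum y\le\sum_{i,j}\big(\pi_{ij}(z_j)-t_{ij}\big). \tag{4}$$
Hence $t_{ij}<K/2$, and
$$u_i\ge u\iff y_{i1}>Ku-\tfrac K2,\qquad u_i\le u\iff y_{i2}>-Ku-\tfrac K2,\qquad z_j>z\iff y_{0j}>\varphi_j(z).$$
Thus a prohibition can specify intervals for the $u_i$ and lower bounds for the $z_j$. If it fixes $u_i$, it can also specify strict upper bounds for $t_{i1},t_{i2}$.

Call a value of $\pi_{ij}$ *compatible* with a value $u$ of $u_i$ if the two give the same digits to their common symbols. For each $i,j$ there are at most $N^\alpha$ compatible pairs. Prohibit

(c) for each $i,j,u$ and each maximal open interval $(c,c')$, possibly unbounded, that contains no value compatible with $u$, the conditions $u_i=u$, $\ \pi_{ij}(z_j)>c$, $\ t_{ij}<c'$.

Conditions that always hold are dropped, and prohibitions that never apply are omitted. Codes obey (c). Conversely, (c) gives a compatible value $c'$ with $\pi_{ij}(z_j)\le c'\le t_{ij}$. Then equality holds throughout (4), so $y$ is a code.

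On codes $t_{ij}=\pi_{ij}(z_j)$. Therefore one prohibition can prescribe the vertices at all symbols of a block. Prohibit

(d) for each block of size at most $\alpha$, each assignment to its symbols that contains two nonadjacent vertices.

Among the points with nonnegative sum, exactly the codes of cliques remain.

Let $T$ bound the absolute values of all thresholds used, and put $L=nT+2$. Add $L$ to every threshold to obtain the entries $v_i^k$. The prohibitions (a) form the diagonal rows. In the other rows, give unused coordinates the entry $v_i^k=1$. By (a), a feasible point with some $y_i\le1$ has sum less than $nL$. On all other points the added entries have no effect. $\square$

We delete the nondiagonal rows with some $v_i^k\ge v_i^i$, since they exclude nothing new. The result is also an instance of the dominating subset problem.

## 5. Complexity of the Subproblem

**THEOREM 2.** *Let $n\ge5$. For arbitrarily large $m$ there is an order type for which every $(\max,+)$ circuit has at least $m^{\rho_n}/(\log m)^{O(1)}$ gates. In particular, $\gamma_n\ge\rho_n>n/4$.*

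*Proof.* Take the scheme of Lemma 1 and put $d=\lceil3\log_2N\rceil$. Choose each edge of $G$ independently with probability $1/2$. The expected number of cliques is $2^{-r(r-1)/2}N^r$. The probability that two classes span a $K_{d,d}$ is at most $r^2N^{2d}2^{-d^2}=o(1)$. So we can fix $G$ with $\Omega(N^r)$ cliques and no such $K_{d,d}$.

Take the matrix of Theorem 1 and a circuit for its order type. Identify equal inputs from the same column. To each gate $g$ assign a set $M_g$ of nonnegative integer vectors, indexed by the inputs:

- an input gets its unit vector, and a constant gets the zero vector;
- a sum gate gets the Minkowski sum of the sets of its arguments;
- a maximum gate gets the union of the sets of those arguments that attain the maximum for our matrix.

A small perturbation $\xi$ of the inputs preserves the order type and changes the value of $g$ by $\max_{e\in M_g}\langle e,\xi\rangle$. It changes the optimum by $\max_{e\in\mathcal C}\langle e,\xi\rangle$, where $\mathcal C$ consists of the 0–1 vectors that select the $n$ entries of a translated clique code. Hence $\mathcal C$ and the set of the output gate have the same convex hull. The only integer points of this hull are its vertices, so the two sets are equal.

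Let $M_g'$ consist of the nonnegative integer vectors $e'$ with $M_g+e'\subseteq\mathcal C$. We claim that
$$|M_g|\le d^r\quad\text{or}\quad|M_g'|\le d^r. \tag{5}$$
Suppose not. Each vector of $\mathcal C$ selects one entry in every column. So all vectors of $M_g$ use the same columns, and those of $M'_g$ use the other columns. Some symbol takes more than $d$ values on $M_g$, and some symbol takes more than $d$ values on $M'_g$. These symbols differ, because a symbol read on both sides is constant. All combinations of their values occur in cliques, which gives a $K_{d,d}$. This proves (5).

Call $g$ *large* if $|M_g|>d^r$. The output is large and the inputs are not. Given $e\in\mathcal C$, descend from the output through large gates, keeping a representation $e=f+f'$ with $f\in M_g$ and $f'\in M_g'$. At a maximum gate choose an argument that contributes $f$, and move to it if it is large. At a sum gate split $f$ between the arguments, and move to a large argument if there is one.

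When the descent stops at $g$, there are at most $2d^{2r}$ possibilities for $f$ and, by (5), at most $d^r$ for $f'$. So the circuit has at least $|\mathcal C|/(2d^{3r})$ gates. Since $m=O(N^\alpha)$ and $|\mathcal C|\le m^n$, the bound follows. $\square$

The combinatorial clique conjecture says that, for fixed $r\ge3$, no combinatorial algorithm detects an $r$-clique among $N$ vertices in time $O(N^{r-\varepsilon})$. As usual, "combinatorial" is an informal term which excludes fast matrix multiplication and related algebraic methods. Lemma 1 and Theorem 1 give the following at once.

**COROLLARY 1.** *Let $n\ge5$ and $0<\varepsilon<1/2$. An $O(m^{\rho_n-\varepsilon})$ algorithm for the Subproblem gives an $O(N^{r-\alpha\varepsilon})$ algorithm for $r$-clique. Under the conjecture, no combinatorial algorithm for the Subproblem has this running time.*

The Cutting Angle Method needs the optimum after each added row. For circuits this costs at least one more dimension.

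**COROLLARY 2.** *Let $n\ge4$. A $(\max,+)$ circuit that returns the value (2) for the first $k$ rows, for all $k=n,\dots,m$, needs $m^{\rho_{n+1}}/(\log m)^{O(1)}$ gates in the worst case.*

*Proof.* Take the matrix of Theorem 2 with $n+1$ columns. Sort its nondiagonal rows by $v^k_{n+1}$, call these entries $e_1\le\dots\le e_p$, and put $e_{p+1}=v_{n+1}^{n+1}$. Let $F_j$ be the value (2) for the first $n$ columns, their diagonal rows and the first $j$ sorted rows. The value for the whole matrix is $\max_{0\le j\le p}(F_j+e_{j+1})$, which takes $O(m)$ further gates. $\square$

## 6. Transformation of the Subproblem to Systems of Tables

Let $c_{i,0}<c_{i,1}<\cdots$ be the distinct numbers $v_i^k$ of column $i$. Replace row $k$ by the point $p$ with $p_i=t+1$ if $v_i^k=c_{i,t}$, and $p_i=0$ if $l_i^k=0$. Call an integer vector $w\ge0$ *feasible* if no such point satisfies $p\le w$. Problem (2) asks for the maximum of $\sum_ic_{i,w_i}$ over feasible $w$.

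Fix a small $\eta>0$ with $1/\eta$ an integer. Let $\Lambda$ be the least multiple of $1/\eta$ with $2^\Lambda>m$, and put $\lambda=\eta\Lambda$. All coordinates are written with $\Lambda$ bits. For $a\in\{0,\dots,\Lambda\}^n$, let $w|a$ consist of the first $a_i$ bits of each $w_i$. Put $s^+=\min(s+\lambda,\Lambda)$, and apply this operation to vectors coordinatewise.

The following procedure builds a tree for a given $w$. A node carries a vector $a$, a set $V$ of coordinates and a nonempty set $Q$ of points. The root has $a=0$, all coordinates and all points.

**ALGORITHM B** (processing of a node).

**B1.** For each $i$, list the following *candidates* in order. First take $w_i$ with all bits after the first $s$ replaced by zeros, for $s=a_i,\dots,a_i^+$. Then take $w_i$ with all bits after the first $a_i^+$ replaced by ones.

**B2.** If no vector $g$ of candidates satisfies $g\ge p$ for some $p\in Q$, the node is a leaf. Otherwise take the first such $g$ in the lexicographic order of positions in the lists. Let $a_i'$ be the number of bits of $w_i$ retained in $g_i$.

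**B3.** Discard each $p\in Q$ for which $p|a'$ exceeds $w|a'$ in some coordinate. Group the other points by the set $V'$ of coordinates in which $p|a'$ and $w|a'$ agree. Each nonempty group $Q'$ gives a child $(a',V',Q')$.

If $w$ is feasible, then $g_i>w_i$ for some $i$, which forces $a_i'=a_i+\lambda$. So the depth is at most $n/\eta$.

A *shape* is a tree of at most this depth, labelled with the vectors $a$, the sets $V$ and the positions chosen in B2, but not with the sets $Q$. For fixed $n,\eta$ a shape has $O(1)$ nodes, and there are $\Lambda^{O(1)}$ shapes.

Given the labels on the path to a node $\nu$, its set $Q$ is determined by $w|a^\nu$, and the result of processing it is determined by $w|(a^\nu)^+$. Let the table $T_\nu$ consist of those values of $w|(a^\nu)^+$ for which processing $\nu$ and its ancestors gives the results prescribed by the shape.

**LEMMA 2.**

(i) *A vector $w$ is feasible if and only if, for some shape, $w|(a^\nu)^+\in T_\nu$ at every node $\nu$.*

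(ii) *$|T_\nu|\le m2^{2n\lambda}$, and all tables can be built in time $m2^{2n\lambda}\Lambda^{O(1)}$.*

(iii) *Within $T_\nu$, each of the $n$ components of $w|a^\nu$ is determined by the other $n-1$.*

*Proof.* (i) A feasible vector satisfies the tables of its own shape. If $w$ satisfies all tables of a shape, its tree is finite. Every point $p$ is then discarded or reaches a leaf, and in both cases $p\not\le w$.

(ii) If $i\notin V$, the first candidate exceeds $p_i$ for all $p\in Q$. So $a_i$ never changes after $i$ leaves $V$. Consequently $w|a$ agrees with every $p\in Q$ except in at most the last $\lambda$ bits of each component. At a node there are thus at most $m2^{n\lambda}$ pairs $(w|a,p)$ with $p\in Q$. Generate these pairs from the root downward, group them by $w|a$, and apply B1–B3 to each of the at most $2^{n\lambda}$ extensions to $w|a^+$.

(iii) Suppose all components except the $j$-th are known. We recover the $j$-th along the path from the root. Consider a step from $a$ to $a'$ with $a_j'>a_j$. By induction we know $w|a$, hence $Q$. We also know $g_i$ for $i\ne j$. So we know
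$$\mu=\min\{p_j:\ p\in Q,\ p_i\le g_i\text{ for all }i\ne j\}.$$
By the choice of $g$, the number $\mu$ is at most $g_j$ and exceeds the preceding candidate. If $g_j$ is the last candidate, then $\mu$ and $w_j$ have the same first $a_j'$ bits. Otherwise they have the same first $a'_j-1$ bits, and the next bit of $w_j$ is $1$. $\square$

## 7. Decompositions of Small Width

Fix a shape and let $\mathcal L$ be the set of its vectors $a^\nu$. For each $a\in\mathcal L$ fix a *path* $0=a^0\le a^1\le\dots\le a^s=a$ in $\mathcal L$ with $a^{t+1}\le(a^t)^+$. Let $\Gamma$ be the smallest set that contains all coordinates of these vectors and is closed under $s\mapsto s^+$. Its size is bounded in terms of $n,\eta$.

All vectors in this section lie in $\Gamma^n$. The signs $\vee,\wedge$ denote the coordinatewise maximum and minimum. For a set $J$ of coordinates, $\bar J$ is its complement and $A_J$ is $A$ with zeros outside $J$. The unit vectors are $e_i$.

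Let $H$ be nondecreasing on $\Gamma^n$, with $H(0)=0$ and
$$H(A\vee B)\le H(A)+H(B)-H(C)\qquad\text{whenever }C\le A\wedge B. \tag{6}$$
Call a vector *closed* if replacing any one of its coordinates by zero does not change $H$. We call $H$ a *rank function* if, in addition,

- replacing one coordinate $s$ by $s^+$ increases $H$ by at most $\eta$;
- every $a\in\mathcal L$ is closed and satisfies $H(a^+)\le1$.

A *decomposition* is a tree with a vector, called a *bag*, at each node. Every $a\in\mathcal L$ must lie below some bag. For each $i,s$, the nodes whose bags $Y$ have $Y_i\ge s$ must form a connected or empty set. The *width* is the largest value of $H$ on a bag.

Put $\tau_4=1$, $\tau_5=3/2$, $\tau_6=9/5$, and $\tau_n=n/3$ for $n\ge7$.

**THEOREM 3.** *Let $n\ge4$ and let $\eta$ be sufficiently small. Every rank function has a decomposition of width at most $\tau_n+O(\sqrt\eta)$, where the constant depends only on $n$.*

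The proof occupies the rest of this section. Put $\kappa=\sqrt\eta$ and $W=\tau_n+\kappa$. We write $x\lesssim y$ for $x\le y+O(\eta)$, with a constant depending only on $n$.

A coordinate $i$ of $a$ is *active over* $A$ if $a_i>A_i$. By (6),
$$H(A\vee a)=H(A)\quad\text{if }a\text{ is closed and has at most one active coordinate over }A. \tag{7}$$
It follows that joins of closed vectors are closed.

A *basis over* $A$ of a family of closed vectors is a minimal subfamily whose join with $A$ has the same rank as the join of the whole family with $A$. By (7), each member of a basis has at least two coordinates in which it exceeds $A$ and all other members.

### 7.1. ADMISSIBLE SEQUENCES

Call $a\in\mathcal L$ *wide over* $A$ if it has at least three active coordinates. A sequence $0=A^0\le\dots\le A^T$ is *admissible* if $A^{t+1}\le(A^t)^+$ and
$$H(A^t\vee a^+)\le W\quad\text{for every }t\text{ and every }a\text{ wide over }A^t. \tag{8}$$

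Suppose that its last vector $X=A^T$ has $H(X)\le W$. Let $B_i$ be the largest $s$ with $H(X\vee se_i)\le W$. Call $a\in\mathcal L$ *long* if $H(X\vee a)>W$. By (7) and (8), a long vector has exactly two active coordinates over $X$, and it exceeds $B$ in both. All other vectors of $\mathcal L$ lie below $B$.

Let $\hat a$ be the first long vector on the path of $a$ if $a$ is long, and let $\hat a=a$ otherwise. Then
$$\hat a\le B^+,\qquad H(X\vee\hat a)\lesssim W,\qquad a\wedge B\le\hat a\vee(a\wedge X). \tag{9}$$

**LEMMA 3.** *Split $\mathcal L$ into two classes so that long vectors with a common active coordinate belong to the same class. For $j=1,2$, suppose that $H(Y^j)\lesssim W$ and that $Y^j\ge a\wedge B$ for all $a$ in class $j$. Then there is a decomposition of width $\lesssim W$.*

*Proof.* Define $B^t$ and *$t$-long* vectors as above, with $A^t$ in place of $X$. Then $B^{t-1}\ge B^t\ge B\ge X$. Let $G_t$ be the graph whose edges are the active pairs of $t$-long vectors, with isolated vertices omitted. The graph $G_0$ is empty, and $G_{t-1}\subseteq G_t$.

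For each component $K$ of $G_t$, form the bag $Y(t,K)$ equal to $B^{t-1}$ on $K$ and to $A^t$ elsewhere. For $t<T$, its parent is the bag of the component of $G_{t+1}$ containing $K$. A long vector lies below one of these bags: take the least $t$ for which it is $t$-long.

We estimate the rank of $Y(t,K)$. This bag is the join of the vectors $C^i=A^t\vee B_i^{t-1}e_i$, $i\in K$, and $H(C^i)\le W+n\eta$. Let an edge $ij$ come from $a$, and let $g$ be the last vector on the path of $a$ that is not $t$-long. Then $H(A^t\vee g)>W-n\eta$ and $g\le B^{t-1}$, and $g$ exceeds $A^t$ only in $i,j$. For any $Y\ge C^i$, (6) and (7) give
$$H(Y\vee C^j)\le H(Y\vee g)+H(C^j\vee g)-H(A^t\vee g)\le H(Y)+2n\eta.$$
Following a spanning tree of $K$, we obtain $H(Y(t,K))\lesssim W$.

Now take the two adjacent bags $Y^1\wedge B$ and $Y^2\wedge B$. For each component $K$ of $G_T$, let $F$ be the join of its long vectors, which all belong to one class $j$. Replace every bag in the tree of $K$ by its meet with $F$, and attach the root of this tree to $Y^j\wedge B$. Note that $Y^j\wedge B\ge F\wedge B$. All vectors of $\mathcal L$ are covered.

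It remains to check connectedness for a coordinate $i$. If $i\notin K$, its value does not increase as we descend from $Y^j\wedge B$ into the tree of $K$. If $i\in K$, its value at $Y^j\wedge B$ is $B_i$. The components containing $i$ form a downward path on which the value does not decrease. Off this path the value is at most $B_i$ and does not increase downward. So all the required sets of nodes are connected. $\square$

**COROLLARY 3.** *If no vector is wide over the end of an admissible sequence, there is a decomposition of width $\lesssim W$.*

*Proof.* Extend the sequence to $(\Lambda,\dots,\Lambda)$. It remains admissible. If this vector has rank at most $W$, use it as the only bag. Otherwise cut the sequence at its last vector $X$ of rank at most $W$. Then $H(X)>W-n\eta$, so $H(B)\le H(X)+n(W-H(X))\lesssim W$. Apply Lemma 3 with all vectors in one class and $Y^1=Y^2=B$. $\square$

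### 7.2. THE CASE $n\ge7$

Raise the coordinates one after another through the values of $\Gamma$. Stop raising coordinate $i$ when the increase $s_i$ of $H$ due to it exceeds $1/3$, or when it reaches $\Lambda$. Then $s_i\le1/3+\eta$.

At any moment, (6) gives $H(A_Q)\ge\sum_{i\in Q}s_i$ for the current vector $A$ and the current increases. If $Q$ consists of three active coordinates of $a$, then
$$H(A\vee a^+)\le1+\sum_{i\notin Q}s_i\le W.$$
So the sequence is admissible. At its end, a wide vector would have rank greater than $1$. Corollary 3 applies.

### 7.3. THE CASES $n=4$ AND $n=5$

For $n\le6$, take a strictly increasing admissible sequence of closed vectors that cannot be extended as such a sequence. Let $X$ be its end. By Corollary 3 we may assume that some vector is wide over $X$, so $H(X)\le W$. From now on, "active" and "wide" refer to $X$.

Call $a\in\mathcal L$ *alive* if $a\not\le X$. Let $V(a)$ be its set of active coordinates and $J(a)$ the complement. For an alive $a$, let $a^\circ$ be the last vector below $X$ on its path and $a^\bullet$ the next one. Put $E(a)=V(a^\bullet)\subseteq V(a)$.

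The sequence cannot be extended by the closed vector $X\vee a^\bullet\le X^+$. So there is a wide vector $c$ with
$$H(X\vee c^+\vee a^\bullet)>W.$$
Any such wide $c$ is called an *opponent* of $a$. By (7) and (8), $a^\bullet$ exceeds $X\vee c^+$ in at least two coordinates. They lie outside $V(c)$, because $c^+\ge X^+$ on $V(c)$. Thus
$$|E(a)\cap J(c)|\ge2,\qquad H(X\vee c)\gtrsim W. \tag{10}$$

Define $\delta(J)=H(X)-H(X_{\bar J})$. This function is nondecreasing and supermodular, and it vanishes on single coordinates. By (6) and (10),
$$H(X_Q)\ge\delta(J)-\delta(J\setminus Q)\quad(Q\subseteq J),\qquad \delta(J(c))\gtrsim W-1\quad\text{for every opponent }c. \tag{11}$$

Let $c^1$ be an opponent of some alive vector, let $c^2$ be an opponent of $c^1$, and put $J_t=J(c^t)$. Then $|J_t|\le n-3$ and $|J_2\setminus J_1|\ge2$. For $n=4$ this is impossible, which settles that case. For $n=5,6$ we get $|J_1\cap J_2|\le1$, and hence
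$$\delta(J_1\cup J_2)\gtrsim2(W-1). \tag{12}$$

**REMARK 1.** Suppose that all wide vectors have a common active coordinate $j$. Continue the sequence by raising only this coordinate, step by step, to $\Lambda$. If $a$ is wide over the current vector $A$ and $a_j>A_j$, then $A\vee a^+=X\vee a^+$. So if, moreover, no vector has three active coordinates other than $j$, the sequence stays admissible and ends without wide vectors. Corollary 3 then applies. Both assumptions hold if $H(X_Q)>1$ for every triple $Q$ avoiding $j$.

For $n=5$ the sets $J_1,J_2$ are disjoint pairs. By (11) and (12), every triple $Q$ in their union has $H(X_Q)\gtrsim1+2\kappa$. Remark 1 settles this case.

### 7.4. THE CASE $n=6$

We keep the notation of Section 7.3.

***Case 1.*** *Every pair $P$ has $\delta(P)\le3/5+\kappa$.*

By (11), $J_1$ and $J_2$ are triples. If they intersect, their union has five elements. Every triple $Q$ in it has
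$$H(X_Q)\gtrsim(8/5+2\kappa)-(3/5+\kappa)=1+\kappa,$$
and Remark 1 applies.

Let $J_1,J_2$ be disjoint. If $Q$ has two elements in $J_1$ and one in $J_2$, then by (6) and (11)
$$H(X_Q)\ge H(X_{Q\cap J_1})+H(X_{Q\cup J_1})-H(X_{J_1})\ge\delta(J_1)+\delta(J_2)-\delta(J_2\setminus Q)\gtrsim1+\kappa.$$
The same holds with $J_1,J_2$ exchanged. So every wide vector has active set $J_1$ or $J_2$. By (10), the active set of every alive vector lies in $J_1$ or in $J_2$.

Split the alive vectors into two classes accordingly, and place the other vectors arbitrarily. Let $Y^j$ be the join of $X$ and all $\hat a$ of class $j$. Only three coordinates are available, so a basis of these $\hat a$ over $X$ has at most one member. By (9), Lemma 3 applies.

***Case 2.*** *Some pair $P$ has $\delta(P)>3/5+\kappa$.*

Put $R=\bar P$. For $i\in P$, the *level* of a value $s$ in coordinate $i$ is $H(X_R\vee se_i)-H(X_R)$. By (7), the two $P$-coordinates of a closed vector below $X$ have the same level. For $X$ itself this level is $\delta(P)$.

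*Step 1. Two kinds of alive vectors.* An alive vector $a$ is of the *first kind* if $E(a)$ meets $P$, and of the *second kind* otherwise.

For the first kind, $a^\circ$ has level at least $\delta(P)-\eta>3/5$. For the second kind, take an opponent $c$ and put $Q=E(a)\cap J(c)\subseteq R$. By (10) and (11), $H(X_Q)\gtrsim4/5$. Since $H(a)\le1$, (6) shows that both $P$-coordinates of $a$ have level $\lesssim1/5$. In particular $V(a)\subseteq R$.

If $c$ is an opponent of any alive $a$, then $a^\bullet\vee c$ exceeds the closed vector $X$ in at least five coordinates. By (7) and (10),
$$H(a^\circ\vee c)\gtrsim W. \tag{13}$$
Two vectors of the first kind have joint rank at most $2-3/5$. Two vectors of the second kind have at most four active coordinates together. Therefore a vector and its opponent are always of different kinds, and both kinds occur among the opponents $c^1,c^2$.

Let $D$ be the meet of the vectors $(a^\circ)_P$ over all $a$ of the first kind. Then
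$$H(D)>3/5,\qquad H(X_R\vee D)\gtrsim H(X).$$
If $a$ is of the second kind and $c$ is its opponent, then $a_P\le D\le c$. So (6) and (13) give
$$H(a^\circ)\gtrsim4/5+H((a^\circ)_P). \tag{14}$$

Long vectors $a,b$ with a common active coordinate $j$ are of the same kind. Indeed, suppose $a^\bullet_j\le b^\bullet_j$. Then $a^\bullet$ exceeds $X\vee b^\bullet$ in at most one coordinate. By (7), every opponent of $a$ is an opponent of $b$.

*Step 2. The splitting.* Put $\theta=3/5$ if the sets $E(a)$ of the second kind intersect pairwise, and $\theta=2/5$ otherwise. Obtain $X'$ from $X$ by lowering each $P$-coordinate to the largest value of level at most $\theta$. The first member $A^t$ of our sequence with level above $\theta$ satisfies $X'\le X_R\vee A^t$. Hence
$$H(X')\lesssim H(X_R)+\theta. \tag{15}$$

Every vector of $\mathcal L$ exceeds $X'$ in both coordinates of $P$ or in neither. Call it *deep* or *shallow* accordingly. The alive deep vectors are exactly those of the first kind. Let $F$ be the join of the deep vectors, and put
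$$Y^1=F\wedge B,\qquad Y^2=X'\vee\bigvee\{\hat a:\ a\text{ of the second kind}\}.$$
By (9) and Lemma 3, it remains to prove that both bags have rank $\lesssim W$.

*Step 3. Two vectors $a,b$ of the second kind.* Suppose first that $i\in E(a)\cap E(b)$. After exchanging $a,b$ if necessary, $a^\circ\le b^\circ$ in two of the other three coordinates of $R$. Also $a_i^\circ\le X_i<b_i$. So $a^\circ\le b$ on a triple $Q\subset R$. Since $a^\circ$ is closed, (14) gives $H((a^\circ)_Q)\gtrsim4/5$. Therefore
$$H(a\vee b)\lesssim6/5. \tag{16}$$

Suppose next that $E(a),E(b)$ are disjoint. Then they partition $R$, and $\theta=2/5$. Let $c$ be the one of $c^1,c^2$ that is of the second kind. Choose $j\in R$ with $R\setminus\{j\}\subseteq V(c)$, and assume $j\in E(a)$. Since $a^\circ$ is closed and $(a_j^\circ)^+>X_j$,
$$H(Y\vee X_R)\lesssim H(Y)\quad\text{for all }Y\ge X_{R\setminus\{j\}}\vee(a^\circ)_P. \tag{17}$$
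Taking $Y=c\vee D$, we get $H(c\vee D)\gtrsim H(c\vee D\vee X_R)\gtrsim H(c\vee X)\gtrsim W$. Hence $H(D)\gtrsim4/5$.

Taking the least possible $Y$ in (17) and using $X_{R\setminus\{j\}}\le c$, we get $H(X_R)\lesssim1+H((a^\circ)_P)$. Since $a^\circ,b^\circ\le X'$, formulas (6), (14) and (15) now give
$$H(X'\vee a\vee b)\le H(X')+2-H(a^\circ)-H(b^\circ)\lesssim\theta+7/5=9/5. \tag{18}$$

The two estimates of $H(D)$ show that, for either value of $\theta$,
$$H(D)+\theta\gtrsim6/5. \tag{19}$$

*Step 4. The bag $Y^2$.* Its vectors $\hat a$ exceed $X'$ only in $R$, so a basis of them over $X'$ has at most two members. If it has at most one, use (9). If it consists of $\hat a,\hat b$, then $a\vee b\ge X_R$. When $E(a),E(b)$ are disjoint, use (18). Otherwise (15) and (16) give
$$H(Y^2)\le H(X')+H(a\vee b)-H(X_R)\lesssim\theta+6/5\le9/5.$$

*Step 5. The bag $Y^1$.* Let $a,b$ be of the first kind and let $c$ be deep. Then $D\le a\wedge b$ and $H(a\wedge c)>\theta$. By (19),
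$$H(a\vee b\vee c)\le3-H(D)-\theta\lesssim9/5. \tag{20}$$

Take a basis of the deep vectors over $0$. It has at most three members. If two of them are alive, (20) bounds $H(F)$. If at most one is alive and none is long, then $H(F)\le W$.

In the remaining case, the only alive member $a$ is long. Suppose some deep $b$ has two active coordinates outside $V(a)$. The other members of the basis lie below $X$, so together they exceed $a\vee b$ in at most two coordinates. A basis of them over $a\vee b$ has at most one member, and (20) again bounds $H(F)$.

If there is no such $b$, then for every deep $b$ the vector $\hat b$ exceeds $X\vee\hat a^+$ in at most one coordinate, because $\hat b\le B^+\le\hat a^+$ on $V(a)$. By (7) and (9), $H(Y^1)\le H(X\vee\hat a^+)\lesssim W$.

Theorem 3 is proved. $\square$

## 8. An Exact Solution of the Subproblem

Consider tables on subsets of a fixed set of variables, with bounds on their sizes and with functional dependencies valid in them. A *polymatroid* for these data is a nondecreasing submodular set function $f$ with $f(\varnothing)=0$ that satisfies two conditions:

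- $f(U)\le\log_2M_U$ whenever a table on $U$ has size bound $M_U$;
- $f(U\cup U')=f(U)$ whenever $U$ is declared to determine $U'$ in a table.

**THEOREM 4** [1, Theorem 1.7]. *Let $\mathcal B$ be a family of sets of variables such that $\min_{B\in\mathcal B}f(B)\le\omega$ for every polymatroid $f$ for the data. Let $M$ be the total size of the tables. In time $(M+2^\omega)(\log M)^{O(1)}$ one can compute tables $T_B$, $B\in\mathcal B$, such that every assignment satisfying all input tables has its projection in at least one $T_B$. The constants depend only on the sets of variables involved.*

For a shape, our variables are the groups of bits of each $w_i$ between consecutive elements of $\Gamma$. A vector $A\in\Gamma^n$ stands for the set of variables in $w|A$. We use the tables $T_\nu$, with size bound $2^{\Lambda+2n\lambda}$ and the dependencies of Lemma 2(iii). For each variable we add the table of all its values, with size bound $2^\lambda$.

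For any polymatroid $f$, the function $H(A)=f(A)/(\Lambda+2n\lambda)$ is then a rank function. If the bags $Y$ of a decomposition are replaced by $Y^+$, connectedness is preserved, the variables of every $T_\nu$ lie in one bag, and the width grows by at most $n\eta$. Repeated bags can be removed by contracting edges, so we need only consider a bounded number of decompositions.

**ALGORITHM A.**

**A1.** Sort the columns. For each shape build its tables and, if none is empty, perform A2–A4.

**A2.** For each way of choosing one bag $Y$ from every decomposition, apply Theorem 4 to the family of the chosen $Y^+$. For each $Y$, take the union of all tables obtained for $Y^+$.

**A3.** From the table of each $Y^+$, delete the tuples that violate some $T_\nu$ with $a^\nu\le Y$.

**A4.** For each decomposition, maximize $\sum_ic_{i,w_i}$ over the assignments satisfying the tables of its bags, by dynamic programming on the tree. In evaluating $c_{i,w_i}$, set the bits that occur in no $T_\nu$ to $1$. Each term then depends on the variables of a single bag.

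**A5.** For the best $w$ found, put $y_i=c_{i,w_i}$ and return $x=y/\sum_iy_i$.

**THEOREM 5.** *For fixed $n\ge4$ and $\varepsilon>0$, and sufficiently small $\eta$, Algorithm A solves the Subproblem in time $O(m^{\tau_n+\varepsilon})$. It also yields a $(\max,+)$ circuit of that size for the order type.*

*Proof.* By Theorem 3, for every polymatroid each family in A2 contains a set of value at most $(\tau_n+O(\sqrt\eta))\Lambda$. By Lemma 2 and Theorem 4, the running time and the sizes of all tables are therefore $O(m^{\tau_n+O(\sqrt\eta)})$.

Every vector considered in A4 satisfies all $T_\nu$, so it is feasible. Conversely, let $w$ be feasible and consider its shape. Suppose every decomposition had a bag whose table omits the projection of $w$. Choosing these bags in A2 would contradict Theorem 4. So $w$ satisfies all bag tables of some decomposition, and A4 finds a value at least as large as that of $w$.

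Steps A1–A3 depend only on the order type. The optimal value is then obtained from the entries by additions and maxima alone. $\square$

**COROLLARY 4.** *For $(\max,+)$ circuits, $\gamma_4=1$, $\gamma_5=3/2$ and $\gamma_6=9/5$. For $n\ge7$, $\rho_n\le\gamma_n\le n/3$.*

## 9. Conclusion

For $(\max,+)$ circuits the exponent of the Subproblem exceeds $n/4$ in every dimension $n\ge5$, and it is now known exactly for $n=4,5,6$. Under the combinatorial clique conjecture, the exponents of Algorithm A in these three dimensions are also optimal among combinatorial algorithms. The first remaining gaps are $2\le\gamma_7\le7/3$ and $26/11\le\gamma_8\le8/3$.

The constants in Algorithm A are very large, and it is not proposed as a practical replacement for the heuristic of [16]. The lower bounds concern the general matrices of (1). We have not shown that the hard matrices occur in an actual run of the Cutting Angle Method.
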